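\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ox}{\overline{x}}
\newcommand{\op}{\overline{p}}
\newcommand{\oz}{\overline{z}}
\newcommand{\ov}{\overline{v}}
\newcommand{\oo}{\overline{\omega}}
\newcommand{\eps}{\varepsilon}
\newenvironment{pf}{\noindent\textbf{Proof.} }{\hfill$\square$\par\bigskip}
\begin{document}

\begin{center}
\textbf{ON COMMON MULTIPLIERS FOR PARTIAL AND JOINT}

\textbf{OPTIMALITY CONDITIONS IN PARAMETRIC VECTOR OPTIMIZATION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\small\textbf{Abstract:} Durea and Strugariu proved two multiplier rules for a parametric vector problem, one with the parameter frozen and one in both variables. We determine how far these rules can be merged, for strictly Lipschitz objectives, solid cones and closed, graphically regular constraint systems in separable Asplund spaces. At a local weak solution in both variables, some partial multiplier lies in the weak$^*$ closed convex hull of the joint ones. Every pair of compact subsets of $\R^m$ related in this way occurs. If the constraint map is also Lipschitz-like, a common multiplier exists for all parameters outside a countable union of closed sets, each uniformly porous along a finite dimensional subspace. Every such union is the exact exceptional set of a scalar problem with two linear constraints. For scalar problems with one real constraint and one real parameter, the exceptional sets are precisely the countable sets.}

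\bigskip

\noindent{\small\textbf{Keywords:} parametric vector optimization $\cdot$ graphical regularity $\cdot$ Lagrange multipliers $\cdot$ porous sets}

\bigskip

\noindent{\small\textbf{Mathematics Subject Classification (2020):} 90C31 $\cdot$ 90C29 $\cdot$ 49J53}

\section{Introduction and motivation}

A parametric program can be read as a family of problems indexed by the parameter, or as a single problem in which the parameter is one more unknown. Durea and Strugariu \cite{DS} treated both readings by penalization and obtained a multiplier rule for each of them. A solution in the second sense also solves the problem with the parameter frozen, so both rules can be applied at the same point.

In this paper we ask whether they can be satisfied by the same multiplier. We first find the relation between the two multiplier sets at a given solution. Then we describe the sets of parameters at which a common multiplier can be missing. Each positive result is followed by a construction showing that it is optimal.

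\bigskip

Throughout, $X,P,Y,Z$ are nonzero separable Asplund spaces, and products carry the sum norm. Open and closed balls are denoted by $B(x,r)$ and $D(x,r)$. The space $Z$ is ordered by a closed convex pointed cone $K$, and $e\in\operatorname{int}K$ is fixed. We consider the problem
\[
(P_V):\quad\min g(x,p)\ \text{ subject to }\ 0\in H(x,p),
\]
where $g:X\times P\to Z$ is strictly Lipschitz at every point and $H:X\times P\rightrightarrows Y$ has closed graph. Put $H_p=H(\cdot,p)$ and $S(p)=\{x\mid0\in H(x,p)\}$.

A feasible pair $(\ox,\op)$ is a local weak solution if $g(x,p)-g(\ox,\op)\notin-\operatorname{int}K$ for all feasible $(x,p)$ near it. We call it a \emph{regular solution} if, in addition, the graphical regularity used in \cite{DS} holds: for some $r>0$ and all $(x,p)$ near $(\ox,\op)$,
\begin{equation}
d((p,x),\Gr S)\leq r\,d((x,p,0),\Gr H).\label{grreg}
\end{equation}
Let $K_e^*=\{z^*\in Z^*\mid z^*\geq0\text{ on }K,\ z^*(e)=1\}$. The sets of \emph{joint} and of \emph{partial} multipliers are
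\begin{align*}
\Lambda(\ox,\op)&=\{(z^*,y^*)\in K_e^*\times Y^*\mid(0,0)\in\partial(z^*\circ g)(\ox,\op)+D^*H(\ox,\op,0)(y^*)\},\\
\Lambda_x(\ox,\op)&=\{(z^*,y^*)\in K_e^*\times Y^*\mid0\in\partial(z^*\circ g(\cdot,\op))(\ox)+D^*H_{\op}(\ox,0)(y^*)\}.
\end{align*}
By \cite[Theorem 4.3]{DS}, the first set is nonempty at a regular solution. By \cite[Theorem 4.2]{DS}, so is the second, under a metric regularity condition and the Lipschitz-like property of $H$.

\bigskip

Let us look first at scalar problems. Here $Z=\R$, $K=\R_+$, $e=1$, the objective is denoted by $f$, and $(1,y^*)$ is identified with $y^*$. For smooth single-valued data one has $\Lambda\subset\Lambda_x$. However, for $X=P=Y=\R$ and
\[
f(x,p)=-\min\{|x|,|p|\},\qquad H(x,p)=\{-x\},
\]
one finds $\partial f(0,0)=\{(\lambda,p^*)\mid|\lambda|+|p^*|=1\}$. Hence
\[
\Lambda_x(0,0)=\{0\},\qquad\Lambda(0,0)=\{-1,1\}.
\]
The two sets are disjoint. Still, the first meets the convex hull of the second, and $p=0$ is the only parameter without a common multiplier.

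Both features have general counterparts. At every regular solution, $\Lambda_x$ meets the weak$^*$ closed convex hull of $\Lambda$ (Theorem \ref{hull}), and for compact sets in $\R^m$ there is no further restriction (Theorem \ref{pairs}). When $H$ is Lipschitz-like, the parameters without a common multiplier are covered by countably many closed sets that are porous at all small scales along finitely many directions (Theorem \ref{por}). Two linear constraints suffice to obtain any such union (Theorem \ref{constr}). For a scalar problem with $P=Y=\R$, exactly the countable sets occur (Theorem \ref{one}). For instance, the Cantor set is exceptional for a scalar problem with two constraints, but for no scalar problem with one.

\bigskip

The classical comparisons of partial and full subdifferentials are \cite[Propositions 2.3.15, 2.3.16]{Cla}, \cite[Corollary 10.11]{RW} and \cite[Corollary 3.44]{Mor}. Without subdifferential regularity, they extend a partial subgradient to a full one but do not make its $P^*$-component vanish, as the joint rule requires. Theorem \ref{hull} is suggested by the interpretation of multipliers as subgradients of value functions (see Rockafellar \cite{Roc}). Theorem \ref{pairs} is in the spirit of Katriel's examples of basic subdifferentials with prescribed topology \cite{Kat}.

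The closest precedents of Section 4 known to us are due to Bessis and Clarke \cite{BC} and Zaj\'{\i}\v{c}ek \cite{Zaj}. They show that partial differentiability of a Lipschitz function implies differentiability outside a $\sigma$-upper porous subset of the product space. Such a subset may contain all the solutions of $(P_V)$, as $\{\ox\}\times P$ shows, whereas our exceptional sets lie in $P$. We borrow from this literature the method of splitting an exceptional set into countably many pieces with uniform data.

\section{Concepts and tools}

We use the constructions of \cite{Mor}. The Fr\'echet subdifferential $\widehat\partial f(u)$ consists of all $u^*$ such that $f(u')\geq f(u)+u^*(u'-u)-o(\|u'-u\|)$. The Fr\'echet normal cone $\widehat N(\Omega,u)$ is the Fr\'echet subdifferential of the indicator function $\iota_\Omega$. For locally Lipschitz $f$ and closed $\Omega$, the basic objects $\partial f(u)$ and $N(\Omega,u)$ consist of the weak$^*$ limits of sequences of Fr\'echet subgradients, respectively normals, taken at points tending to $u$. The coderivative is
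\[
D^*H(u,y)(y^*)=\{u^*\mid(u^*,-y^*)\in N(\Gr H,(u,y))\}.
\]

A map $g$, Lipschitz around $u$, is strictly Lipschitz at $u$ if the quotients $t_k^{-1}(g(u_k+t_kh)-g(u_k))$ have a norm convergent subsequence for every $h$, whenever $u_k\to u$ and $t_k\downarrow0$. This is automatic when $\dim Z<\infty$. The map $H$ is Lipschitz-like around $(u,y)$ if there are $c>0$ and a neighborhood $U$ of $y$ such that $H(u')\cap U\subset H(u'')+D(0,c\|u'-u''\|)$ for all $u',u''$ near $u$.

Besides Ekeland's principle, we need the following facts.

\medskip

(F1) If $f_1$ is locally Lipschitz, $f_2$ is lower semicontinuous and $u^*\in\widehat\partial(f_1+f_2)(u)$, then for each $\eta>0$ there are $u_1,u_2\in B(u,\eta)$ with $d(u^*,\widehat\partial f_1(u_1)+\widehat\partial f_2(u_2))<\eta$ \cite[Theorem 2.33]{Mor}.

(F2) If $g$ is strictly Lipschitz at $u$, then $D^*g(u)(z^*)=\partial(z^*\circ g)(u)$ \cite[Proposition 3.26, Theorem 3.28]{Mor}.

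(F3) For locally Lipschitz functions, $\partial(f_1+f_2)\subset\partial f_1+\partial f_2$ and $\partial\max\{f_1,f_2\}\subset\bigcup_{\theta\in[0,1]}(\theta\partial f_1+(1-\theta)\partial f_2)$ \cite[Theorems 3.36, 3.46]{Mor}.

(F4) If $f_1\leq f_2$ near $u$ and $f_1(u)=f_2(u)$, then $\widehat\partial f_1(u)\subset\widehat\partial f_2(u)$. This is immediate from the definition.

\bigskip

Put $V=Z\times Y$ and consider the closed set
\[
\Gamma=\{\omega=(x,p,v)\mid v=(z,y),\ z=g(x,p),\ y\in H(x,p)\}.
\]
A feasible pair $(\ox,\op)$ is identified with $\oo=(\ox,\op,\ov)\in\Gamma$, where $\ov=(\oz,0)$ and $\oz=g(\ox,\op)$. For a closed subspace $L\subset P$, let $\Gamma_{q+L}$ be the part of $\Gamma$ on which $p\in q+L$. Its normals are computed in $X\times(q+L)\times V$, a translate of an Asplund space. For $L=\{0\}$ we write $\Gamma_q$.

If $H$ is Lipschitz-like around $(\ox,\op,0)$, there is $\ell\in\mathbb N$ such that, for all small $\delta>0$,
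\begin{equation}
\forall\omega=(x,p,v)\in\Gamma\cap D(\oo,\delta),\ \forall q\in D(\op,\delta),\ \exists\omega'\in\Gamma_q:\ \|\omega'-\omega\|\leq\ell\|q-p\|.\label{T}
\end{equation}

The first lemma is Clarke's penalization, as used in \cite{DS}.

\begin{lm}\label{lpen}
Let $\oo$ be a regular solution. There is $\kappa\in\mathbb N$ such that the weak$^*$ compact convex set $Q=K_e^*\times D(0,\kappa)\subset V^*$ satisfies, for all small $\delta>0$,
\begin{equation}
\max_{\lambda\in Q}\lambda(v-\ov)\geq0\quad\text{for every }(x,p,v)\in\Gamma\cap D(\oo,\delta).\label{pen}
\end{equation}
\end{lm}

\begin{pf}
The set $K_e^*$ is bounded, so $s_e(z)=\max_{z^*\in K_e^*}z^*(z)$ is Lipschitz. By separation, $s_e\geq0$ outside $-\operatorname{int}K$. Let $(x,p,z,y)\in\Gamma$ be close to $\oo$. By (\ref{grreg}), there is a feasible pair within $2r\|y\|$ of $(x,p)$; if $y=0$, take $(x,p)$ itself. At this pair $s_e(g-\oz)\geq0$. Hence $s_e(z-\oz)+\kappa\|y\|\geq0$, with $\kappa$ depending only on $r$ and the Lipschitz constants.
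\end{pf}

Let $\Omega\subset X\times(q+L)\times V$ be closed. We say that $\lambda\in V^*$ is a \emph{$\delta$-multiplier} of $\Omega$ at $\omega\in\Omega$ if $d((0,0,-\lambda),\widehat N(\Omega,\omega))<\delta$. The set of all $\delta$-multipliers of $\Gamma_{\op+L}$ at points of $B(\oo,\delta)$ is denoted by $\M(\oo,L,\delta)$.

\begin{lm}\label{lek}
Let $F(\omega)=\varphi(v)+\theta(\omega)$, where $\varphi:V\to\R$ is convex and Lipschitz and $\theta$ is $\eps$-Lipschitz, with $\eps>0$. Suppose that $\omega_0\in\Omega$, $s>0$ and $F(\omega_0)\leq F+\eps s$ on $\Omega\cap D(\omega_0,2s)$. Then there is $\widehat\omega=(\widehat x,\widehat p,\widehat v)\in\Omega\cap D(\omega_0,s)$ with $F(\widehat\omega)\leq F(\omega_0)$ and with the following property: for every $\eta>0$ there are $v'\in B(\widehat v,\eta)$ and $\lambda\in\partial\varphi(v')$ such that $\lambda$ is a $3\eps$-multiplier of $\Omega$ at a point of $B(\widehat\omega,\eta)$.
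\end{lm}

\begin{pf}
Ekeland's principle gives $\widehat\omega\in\Omega\cap D(\omega_0,s)$, with $F(\widehat\omega)\leq F(\omega_0)$, which minimizes $F+\eps\|\cdot-\widehat\omega\|$ on $\Omega\cap D(\omega_0,2s)$. So $\widehat\omega$ is a local minimizer on $\Omega$ of the convex function $\varphi(v)+2\eps\|\omega-\widehat\omega\|$. The subgradients of this function at $(x',p',v')$ lie within $2\eps$ of $\{(0,0)\}\times\partial\varphi(v')$. It remains to apply (F1).
\end{pf}

\begin{lm}\label{llim}
Let $\oo$ be feasible, $\delta_k\to0$, and let $\lambda_k\in\M(\oo,L_k,\delta_k)$ converge weak$^*$ to $\lambda\in K_e^*\times Y^*$.

(i) If $L_k=P$ for all $k$, then $\lambda\in\Lambda(\ox,\op)$.

(ii) If $L_k=\{0\}$ for all $k$, then $\lambda\in\Lambda_x(\ox,\op)$.

(iii) If $H$ is Lipschitz-like around $(\ox,\op,0)$ and the $L_k$ are increasing finite dimensional subspaces with dense union, then $\lambda\in\Lambda(\ox,\op)$.
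\end{lm}

\begin{pf}
Write $\lambda=(z^*,y^*)$. In case (i) we have
\begin{equation}
(0,0,-\lambda)\in N(\Gamma,\oo),\label{nor}
\end{equation}
and we show that this implies $\lambda\in\Lambda(\ox,\op)$. Take Fr\'echet normals $(u_k^*,-z_k^*,-y_k^*)$ to $\Gamma$ at points $(u_k,g(u_k),y_k)\to\oo$, converging weak$^*$ to $(0,-z^*,-y^*)$. Since $g$ is locally Lipschitz,
\[
(u_k^*,-y_k^*)\in\widehat\partial(z_k^*\circ g+\iota_{\Gr H})(u_k,y_k).
\]
By (F1), there are $u_k'\to(\ox,\op)$ and $\xi_k\in\widehat\partial(z_k^*\circ g)(u_k')$ such that $(u_k^*-\xi_k,-y_k^*)$ is within $1/k$ of a Fr\'echet normal to $\Gr H$, at points tending to $(\ox,\op,0)$. A subsequence of the bounded sequence $(\xi_k)$ converges weak$^*$ to some $\xi$, and then $-\xi\in D^*H(\ox,\op,0)(y^*)$. Also $(\xi_k,-z_k^*)$ is a Fr\'echet normal to $\Gr g$, so (F2) gives $\xi\in\partial(z^*\circ g)(\ox,\op)$. This proves (i). The same argument for $g(\cdot,\op)$ and $H_{\op}$ proves (ii).

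In case (iii), there are $\omega_k\to\oo$ such that $\omega_k$ is a local minimizer of $\lambda_k(v)+\delta_k\|\omega-\omega_k\|$ on $\Gamma_{\op+L_k}$. Put $c=\ell\sup_k(\|\lambda_k\|+\delta_k)$. By (\ref{T}), for large $k$ the point $\omega_k$ is a local minimizer on $\Gamma$ of
\[
\lambda_k(v)+\delta_k\|\omega-\omega_k\|+c\,d(p-\op,L_k).
\]
By (F1), there are Fr\'echet normals to $\Gamma$, at points tending to $\oo$, within $2\delta_k$ of $(0,p_k^*,-\lambda_k)$, where $\|p_k^*\|\leq c$ and $p_k^*$ vanishes on $L_k$. Thus $p_k^*\to0$ weak$^*$, and (\ref{nor}) holds again.
\end{pf}

Our last tool is a smoothing of the penalty in (\ref{pen}), of the type used by Nesterov \cite{Nes}. Fix a dense sequence $(e_j)_{j\geq1}$ in the unit ball of $V$ and put $|\lambda|_0^2=\sum_j2^{-j}\lambda(e_j)^2$. This inner product norm satisfies $|\cdot|_0\leq\|\cdot\|$ and induces the weak$^*$ topology on $Q$. Distances and closures in $Q$ always refer to it. Let $R=\sup_{\lambda\in Q}\|\lambda\|$.

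Let $\psi:Q\to[0,\Psi]$ be continuous, where $\Psi>0$, and suppose that $\psi-\eta|\cdot|_0^2$ is convex for some $\eta>0$. For $t>0$ define
\begin{equation}
\varphi_t(v)=\max_{\lambda\in Q}\,[\lambda(v-\ov)-t\psi(\lambda)].\label{phi}
\end{equation}
This function is convex and $R$-Lipschitz. The maximizer $\lambda_t(v)$ is unique, and conjugate duality gives $\partial\varphi_t(v)=\{\lambda_t(v)\}$. By (\ref{pen}),
\begin{equation}
\varphi_t(\ov)\leq0,\qquad\varphi_t(v)\geq-t\Psi\ \text{ on }\Gamma\cap D(\oo,\delta).\label{low}
\end{equation}
If $\lambda$ maximizes $\mu\mapsto\mu(w)-\psi(\mu)$ on $Q$, its value exceeds the value at any $\lambda'\in Q$ by at least $\eta|\lambda-\lambda'|_0^2$. Adding two such inequalities, we get
\begin{equation}
\eta\,|\lambda_t(v)-\lambda_{t'}(v')|_0^2\leq R\left\|\frac{v-\ov}{t}-\frac{v'-\ov}{t'}\right\|.\label{hol}
\end{equation}

\section{Comparison of multiplier sets}

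In this section we work at a single solution. The Lipschitz-like property is not needed here.

\begin{thm}\label{hull}
If $(\ox,\op)$ is a regular solution, then $\Lambda_x(\ox,\op)$ meets the weak$^*$ closed convex hull of $\Lambda(\ox,\op)$. If $Y$ and $Z$ are finite dimensional, some partial multiplier is a convex combination of at most $\dim Y+\dim Z$ joint multipliers.
\end{thm}

\begin{pf}
Take $Q$ from Lemma \ref{lpen}. For $L=P$ and $L=\{0\}$ put
\[
J_L(\delta)=\cl(Q\cap\M(\oo,L,\delta)),\qquad J_L=\bigcap_{\delta>0}J_L(\delta).
\]
These sets are compact. By Lemma \ref{llim}, $J_P\subset\Lambda(\ox,\op)$ and $J_{\{0\}}\subset\Lambda_x(\ox,\op)$.

Fix $\psi$ as in (\ref{phi}), a small $\delta>0$, and $\eps=\delta/3$. Define
\[
m_L(t)=\inf\{\varphi_t(v)+\eps\|\omega-\oo\|\mid\omega\in\Gamma_{\op+L}\cap D(\oo,\delta)\}.
\]
Both functions are $\Psi$-Lipschitz in $t$, and (\ref{low}) gives
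\begin{equation}
-t\Psi\leq m_P(t)\leq m_{\{0\}}(t)\leq0.\label{mm}
\end{equation}
Let $t<\eps\delta/\Psi$, and let $\omega_n=(x_n,p_n,v_n)$ be a minimizing sequence for $m_L(t)$. By (\ref{low}), $\limsup\|\omega_n-\oo\|\leq t\Psi/\eps<\delta$. Lemma \ref{lek}, applied at $\omega_n$ with suitable $s_n\to0$, gives $v_n'$ such that $\|v_n'-v_n\|\to0$ and $\lambda_t(v_n')\in\M(\oo,L,\delta)$ for large $n$. By (\ref{hol}) we may suppose that $\lambda_t(v_n)\to\mu\in J_L(\delta)$. In particular $J_L(\delta)$, and hence $J_L$, is nonempty.

For every $t'>0$, the definition (\ref{phi}) yields
\[
\varphi_{t'}(v_n)\leq\varphi_t(v_n)-(t'-t)\psi(\lambda_{t'}(v_n)).
\]
Using (\ref{hol}) and the uniform continuity of $\psi$, we obtain
\[
m_L(t')\leq m_L(t)-(t'-t)\psi(\mu)+o(|t'-t|).
\]
So $-m_L'(t)\in\psi(J_L(\delta))$ whenever this derivative exists. Integrating from $0$ and using (\ref{mm}), we get
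\[
t\min_{J_{\{0\}}(\delta)}\psi\leq-m_{\{0\}}(t)\leq-m_P(t)\leq t\max_{J_P(\delta)}\psi.
\]
Divide by $t$ and let $\delta\downarrow0$. By compactness, $\min_{J_{\{0\}}}\psi\leq\max_{J_P}\psi$.

Now choose $\psi=d(\cdot,\cl\conv J_P)+\eta|\cdot|_0^2$ and let $\eta\downarrow0$. The compact sets $J_{\{0\}}$ and $\cl\conv J_P$ are at distance zero, so they meet. If $Y$ and $Z$ are finite dimensional, then $\conv J_P$ is closed and lies in an affine space of dimension $\dim Y+\dim Z-1$. Carath\'eodory's theorem gives the last assertion.
\end{pf}

In particular, a unique joint multiplier is always a partial one. The next result shows that Theorem \ref{hull} is the only restriction on a pair of compact multiplier sets. In all our constructions $H$ is linear, surjective and independent of $p$. It therefore satisfies the assumptions on the constraint system in both multiplier rules of \cite{DS}.

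\begin{thm}\label{pairs}
Let $A,C\subset\R^m$ be compact sets with $A\cap\conv C\neq\emptyset$. Let $X=\R^m\times\R\times\R$, with points $x=(w,t,u)$, and let $P=\R$, $Y=\R^m$, $H(x,p)=\{-w\}$. Then there is a locally Lipschitz $f:X\times P\to\R$ for which $(0,0)$ is a global solution and
\[
\Lambda_x(0,0)=A,\qquad\Lambda(0,0)=C.
\]
\end{thm}

\begin{pf}
For this $H$, a vector $\lambda$ is a joint multiplier iff $(\lambda,0,0,0)\in\partial f(0,0)$, and a partial one iff $(\lambda,0,0)\in\partial f(\cdot,0)(0)$. With the Euclidean norm $|\cdot|$, put
\[
f_A(w,t)=\min_{a\in A}\,(\langle a,w\rangle+t^2|a|^2).
\]
By (F4), every Fr\'echet subgradient of $f_A$ has the form $(a,2t|a|^2)$ with $a\in A$. The same then holds for basic subgradients. If $a\in A$, $t\neq0$ and $w=-2t^2a$, then $a$ is the unique minimizer, so $f_A$ is differentiable at $(w,t)$ with this gradient. Hence $\partial f_A(0,0)=A\times\{0\}$. Define $f_C$ in the same way.

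Choose $a_0\in A\cap\conv C$ and $\rho>\max_{A\cup C}|\cdot|$, and set
\begin{gather*}
b=\langle a_0,w\rangle+\rho^2t^2,\qquad F=f_A+5\rho^2t^2,\\
G=\min\{b+2|u|,\max\{b+|u|,F\}\},\qquad f=\max\{f_C,G+p\}.
\end{gather*}
Since $a_0\in\conv C$, we have $f_C\leq b\leq G$. Therefore $f(\cdot,0)=G$. On the feasible set, $f\geq f_C(0,t)\geq0=f(0,0)$.

By (F3), a subgradient in $\partial f(0,0)$ with zero $p$-component is a subgradient of $f_C$. So $\Lambda(0,0)\subset C$. For $p<0$ we have $f=f_C$ near $(0,p)$, and letting $p\uparrow0$ gives the reverse inclusion.

Consider now a Fr\'echet subgradient of $G$. At a point with $u=0$, its $w$-component is $a_0$, because $G(\cdot,\cdot,0)=b$. At a point with $u\neq0$, by (F4) and (F3), either its $u$-component is $\pm2$, or it belongs to $\theta(\nabla b,\pm1)+(1-\theta)(\partial F\times\{0\})$ for some $\theta\in[0,1]$. In the latter case the $u$-component is $\pm\theta$, and the $w$-component is within $2\rho\theta$ of $A$. It follows that $\Lambda_x(0,0)\subset A$.

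Conversely, let $a\in A$, $t\neq0$ and $w=-2t^2a$. Then
\[
F-b=t^2(4\rho^2-|a|^2+2\langle a_0,a\rangle)>0.
\]
For $u=\frac23(F-b)$ we have $b+|u|<F<b+2|u|$, so $G=F$ near $(w,t,u)$. Letting $t\to0$, we obtain $a\in\Lambda_x(0,0)$.
\end{pf}

Take for $C$ the vertices of an $m$-simplex and for $A$ its barycenter. This shows that the bound $\dim Y+\dim Z=m+1$ in Theorem \ref{hull} is attained.

\section{Exceptional parameters}

We now let the solution vary.

\begin{df}
A regular solution $(x,p)$ is called exceptional if $H$ is Lipschitz-like around $(x,p,0)$ and $\Lambda(x,p)\cap\Lambda_x(x,p)=\emptyset$. The exceptional set $\mathcal E\subset P$ consists of the parameters of all exceptional solutions.
\end{df}

\begin{df}
A set $E\subset P$ is uniformly porous along a subspace $L$ if there are $\gamma,\rho_0>0$ such that, for every $p\in P$ and $\rho\in(0,\rho_0]$,
\begin{equation}
d(p+h,E)\geq\rho\quad\text{for some }h\in L\text{ with }\|h\|\leq\gamma\rho.\label{up}
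\end{equation}
We denote by $\mathcal P$ the class of countable unions of closed sets, each of which is uniformly porous along some finite dimensional subspace.
\end{df}

The members of $\mathcal P$ are meagre. For $P=\R^d$ one can always take $L=P$, and the members of $\mathcal P$ are Lebesgue null by the density theorem. They can still be dense and have Hausdorff dimension $d$: use rational translates of self-similar Cantor sets with dimensions tending to $1$, multiplied by $\R^{d-1}$.

\begin{thm}\label{por}
The exceptional set of $(P_V)$ is contained in a member of $\mathcal P$.
\end{thm}

\begin{pf}
Fix increasing finite dimensional subspaces $P_k$ with dense union in $P$. Let $\oo$ be an exceptional solution, and take $\kappa,Q$ from Lemma \ref{lpen} and $\ell$ from (\ref{T}). For all large $k$, with $\delta=1/k$, the sets
\[
A(\oo)=Q\cap\M(\oo,P_k,\delta),\qquad A_0(\oo)=Q\cap\M(\oo,\{0\},\delta)
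\]
are at distance at least $2\delta$. Otherwise, the compactness of $Q$ and Lemma \ref{llim} would produce a common multiplier. Fix such a $k$ for which (\ref{T}) and (\ref{pen}) hold as well.

For each pair $(\kappa,k)$ choose a finite cover of $Q$ by sets of diameter at most $\delta$. Classify the exceptional solutions according to $\kappa,\ell,k$ and to the members of this cover that meet $A(\oo)$. By separability, we can subdivide the classes so that each has diameter less than $\delta/4$, and there are still only countably many. For $\oo,\widetilde\omega$ in the same class,
\begin{equation}
|\lambda-\lambda'|_0\geq\delta\quad\text{whenever }\lambda\in A(\oo),\ \lambda'\in A_0(\widetilde\omega).\label{sep}
\end{equation}
Let $E$ be the set of parameters of one class. It suffices to show that $E$ is uniformly porous along $P_k$, since this property passes to the closure.

Put
\[
\eps=\frac\delta3,\qquad\gamma_1=\frac{R^2+1}{\eps},\qquad\gamma_2=\frac{1+2\ell(R+\eps)}{\eps}.
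\]
Choose $c\in(0,1)$ with $5R\gamma_2c<\delta^2$ and $t_0>0$ with $(\gamma_1+4\gamma_2)t_0<\delta/2$. These constants depend only on the class.

Take $\oo$ in the class and $t\in(0,t_0]$. Define $\varphi_t$ by (\ref{phi}) with $\psi=|\cdot|_0^2$, and let $F(\omega)=\varphi_t(v)+\eps\|\omega-\oo\|$. Let $m$ be the infimum of $F$ on $\Gamma_{\op+P_k}\cap D(\oo,\delta)$, and choose $\omega_0=(x_0,p_0,v_0)$ in this set with $F(\omega_0)\leq m+ct$. By (\ref{low}), $\|\omega_0-\oo\|\leq\gamma_1t$. We claim that
\begin{equation}
d(p_0,E)\geq ct.\label{hole}
\end{equation}

Suppose that some $\widetilde\omega$ in the class has a parameter $q$ with $\|q-p_0\|<ct$. Put $s=\gamma_2ct$, so that $s\geq\ell ct$. By (\ref{T}), there is $\omega_1\in\Gamma_q$ within $\ell ct$ of $\omega_0$. Again by (\ref{T}), every $\omega\in\Gamma_q\cap D(\omega_1,2s)$ is within $\ell ct$ of a point of $\Gamma_{p_0}$. By the choice of $t_0$, all these points lie in $B(\oo,\delta/2)\subset B(\widetilde\omega,\delta)$. Since $F$ is $(R+\eps)$-Lipschitz, for every such $\omega$ we get
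\[
F(\omega_1)\leq m+ct+(R+\eps)\ell ct\leq F(\omega)+ct+2(R+\eps)\ell ct=F(\omega)+\eps s.
\]
Thus Lemma \ref{lek} applies, with the same $s$, to $\Gamma_{\op+P_k}$ at $\omega_0$ and to $\Gamma_q$ at $\omega_1$. It gives $v',v''$ such that
\[
\|v'-v''\|\leq5s,\qquad\lambda_t(v')\in A(\oo),\qquad\lambda_t(v'')\in A_0(\widetilde\omega).
\]
By (\ref{hol}), $|\lambda_t(v')-\lambda_t(v'')|_0^2\leq5R\gamma_2c<\delta^2$. This contradicts (\ref{sep}) and proves (\ref{hole}).

Finally, let $p\in P$ and $\rho=ct/2$. If $d(p,E)\geq\rho$, then (\ref{up}) holds with $h=0$. Otherwise, choose $\oo$ in the class with $\|\op-p\|<\rho$ and take $h=p_0-\op\in P_k$. Then $\|h\|\leq(2\gamma_1/c)\rho$, and $d(p+h,E)\geq\rho$ by (\ref{hole}).
\end{pf}

The class $\mathcal P$ cannot be reduced. In the next theorem $\ox=0$ solves the frozen problem for every $p$, and every pair $(0,p)$ is a global solution in both variables.

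\begin{thm}\label{constr}
Let $E\in\mathcal P$, $X=Y=\R^2$ and $H(x,p)=\{-x\}$. Then there is a Lipschitz function $f:X\times P\to\R$, with $f(0,\cdot)=0$, whose exceptional set is exactly $E$.
\end{thm}

\begin{pf}
Here $\Lambda_x(0,p)=\partial f(\cdot,p)(0)$ and $\Lambda(0,p)=\{\lambda\mid(\lambda,0)\in\partial f(0,p)\}$. If $E=\emptyset$, take $f=0$. Otherwise write $E=\bigcup_{n\geq1}E_n$, where each $E_n$ is nonempty, closed, bounded and uniformly porous along a finite dimensional $L_n\neq\{0\}$. Since $E_n$ is bounded, we can enlarge its constant $\gamma_n$ so that (\ref{up}) holds for all $\rho>0$.

Over $E_n$, the function $f$ will be close to a multiple of $-|x_1|$. It will decrease slowly in $p$ towards the holes of $E_n$, where its subgradients in $x$ are of a different kind.

\medskip

\emph{Step 1: the function over the holes.} Let $|x|=|x_1|+|x_2|$. For each of the four linear forms $l(x)=\pm x_1\pm x_2$ and each $\rho\in\{2^j\mid j\in\mathbb Z\}$, put
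\[
w_{l,\rho}(x)=12|l(x)-\rho|-8\rho,\qquad W=\inf_{l,\rho}w_{l,\rho}.
\]
Then $W(0)=0$ and $W$ is $12$-Lipschitz. For $x\neq0$, choose $l$ with $l(x)=|x|$ and $\rho$ with $2\rho/3\leq|x|\leq4\rho/3$. This gives $W(x)\leq-3|x|$. Moreover,
\begin{equation}
w_{l,\rho}(x)\leq-|x_1|\quad\Longrightarrow\quad\rho/3\leq|x|\leq18\rho,\label{scale}
\end{equation}
because the hypothesis implies $|l(x)-\rho|\leq2\rho/3$ and $|x_1|\leq8\rho$. Hence, for $x\neq0$, the infimum $W(x)$ is attained, with $\rho\leq3|x|$.

\medskip

\emph{Step 2: a single set $E_n$.} Define
\[
\Delta_{n,\rho}(p)=\min_{h\in L_n}\left[\|h\|+2\gamma_n(\rho-d(p+h,E_n))^+\right].
\]
This function is $2\gamma_n$-Lipschitz, and $0\leq\Delta_{n,\rho}\leq\gamma_n\rho$ by (\ref{up}). If $d(p,E_n)<\rho/2$, then any minimizer $h$ is nonzero, and $\Delta_{n,\rho}(p+\tau h)\leq\Delta_{n,\rho}(p)-\tau\|h\|$ for $\tau\in[0,1]$. Consequently,
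\begin{equation}
d(p,E_n)<\rho/2,\quad p^*\in\widehat\partial\Delta_{n,\rho}(p)\quad\Longrightarrow\quad\|p^*|_{L_n}\|\geq1.\label{slope}
\end{equation}

Put $a_n=1+2^{-n}$, $\eta_n=2^{-n}/100$, $c_n=\eta_n/(6\gamma_n)$ and $\beta_n(x)=-a_n|x_1|$. Let $F_n(x,p)$ be the infimum, over all $l$ and $\rho$, of the functions of the following two types:
\begin{align*}
\text{(I)}\quad&w_{l,\rho}(x)+16(\rho/2-d(p,E_n))^+,\\
\text{(II)}\quad&(1-\eta_n)\beta_n(x)+\eta_nw_{l,\rho}(x)+c_n\Delta_{n,\rho}(p).
\end{align*}
All of them are $16$-Lipschitz. They also majorize $W$, since $\beta_n(x)\geq-2|x|\geq W(x)$. Using a pair $(l,\rho)$ that attains $W(x)$, we obtain
\begin{gather}
W(x)\leq F_n(x,p)\leq\beta_n(x)-\eta_n|x|/2,\label{Fn}\\
F_n(x,p)=W(x)\quad\text{if }d(p,E_n)\geq2|x|.\label{far}
\end{gather}
These relations extend to $x=0$ by continuity.

Let $x\neq0$. If a function of type (I) or (II) is smaller than $\beta_n(x)$ at $(x,p)$, then $w_{l,\rho}(x)<\beta_n(x)$. By (\ref{scale}) there are only finitely many such functions, so the infimum $F_n(x,p)$ is attained. We note two facts.

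(a) If it is attained by a function of type (II), then $d(p,E_n)<\rho/2$. Otherwise the function of type (I) with the same $l,\rho$ would equal $w_{l,\rho}(x)$, which is strictly smaller.

(b) If $p\in E_n$, it is attained by a function of type (II). Indeed, those of type (I) are then nonnegative, whereas $F_n(x,p)<0$.

\medskip

\emph{Step 3: gluing.} Let $r_0=1$ and $r_n(p)=\min\{\frac1{n+1},d(p,E_1),\dots,d(p,E_n)\}$. Define
\[
f_n(x,p)=\min\left\{F_n(x,p),\ W(x)+\tfrac14\left(\tfrac14r_{n-1}(p)-|x|\right)^+\right\},\qquad f=\sup_nf_n.
\]
The function $f$ is $16$-Lipschitz, and $W(x)\leq f_n(x,p)\leq f(x,p)\leq-|x_1|$. In particular $f(0,\cdot)=0$, and neither $f$ nor $f(\cdot,p)$ has a Fr\'echet subgradient at a point with $x=0$. By (\ref{far}), $f_n=W$ outside the closed set
\[
O_n=\{(x,p)\mid r_n(p)/2\leq|x|\leq r_{n-1}(p)/4\}.
\]
In the region $x\neq0$, these sets are pairwise disjoint and form a locally finite family. So, near each point of this region, $f$ coincides with one of the $f_n$.

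\medskip

\emph{Step 4: the multipliers.} Consider the closed subsets of $\R^2$
\[
T_0=\{\lambda\mid\big||\lambda_1|-|\lambda_2|\big|\leq\tfrac12\},\qquad T_n=\{\lambda\mid\big||\lambda_1|-a_n\big|\leq14\eta_n,\ |\lambda_2|\leq14\eta_n\}.
\]
Each $T_n$ with $n\geq1$ is at a positive distance from the union of all the others, including $T_0$.

Let $(\lambda,p^*)\in\widehat\partial f(x,p)$. Then $x\neq0$, and we apply (F4) to a function attaining the minimum that defines the relevant $f_n(x,p)$. If this function is not of type (II), then in the variable $x$ it is the sum of some $w_{l,\rho}$ and a $\frac14$-Lipschitz function. The subgradients of $w_{l,\rho}$ satisfy $|\lambda_1|=|\lambda_2|$, so (F3) gives $\lambda\in T_0$. If it is of type (II), then in the variable $x$ it is the sum of $\beta_n$ and a $14\eta_n$-Lipschitz function. The basic subgradients of $\beta_n$ are $(\pm a_n,0)$, so $\lambda\in T_n$. In this case (a) and (\ref{slope}) also give $\|p^*|_{L_n}\|\geq c_n$.

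Since $L_n$ is finite dimensional, the last inequality is preserved under weak$^*$ limits. Therefore
\begin{equation}
\Lambda(0,p)\cap T_n=\emptyset\quad\text{for all }p\in P\text{ and }n\geq1.\label{miss}
\end{equation}

Let $p\in E$, and let $n$ be the first index with $p\in E_n$. Then $r_n(p)=0<r_{n-1}(p)$, so $f(\cdot,p)=F_n(\cdot,p)$ near $0$. By (b) and the computation above, $\Lambda_x(0,p)\subset T_n$. In view of (\ref{miss}), $p$ is exceptional.

Let $p\notin E$. Then $r_n(p)>0$ for all $n$, and $f=W$ on the open sets $\{(x,q)\mid r_n(q)/4<|x|<r_n(q)/2\}$. Choose points $x^n$ at which $W$ is differentiable, with $r_n(p)/4<|x^n|<r_n(p)/2$. Then $x^n\to0$, and every cluster point of the bounded sequence $(\nabla W(x^n))$ belongs to $\Lambda(0,p)\cap\Lambda_x(0,p)$.
\end{pf}

The last result shows that the second constraint in Theorem \ref{constr} cannot be dispensed with.

\begin{thm}\label{one}
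For a scalar problem with $P=Y=\R$, the exceptional set is at most countable. Conversely, every at most countable subset of $\R$ is the exceptional set of such a problem with $X=\R$, $H(x,p)=\{-x\}$ and a Lipschitz objective.
\end{thm}

\begin{pf}
Let $\oo$ be an exceptional solution. Inequality (\ref{pen}) now reads $z-\oz+\kappa|y|\geq0$. For $\alpha\in\R$ consider the convex function
\[
\varphi^\alpha(z,y)=z-\oz+\max\{\alpha y,\max(\alpha,\kappa)\,y\}.
\]
Where (\ref{pen}) holds, it has the following property.

\medskip

$(\ast)$ If $\varphi^\alpha(z,y)<0$ at a point of $\Gamma$, then $y<0$. Hence $\varphi^\alpha$ is affine near $(z,y)$, with gradient $(1,\alpha)$.

\medskip

For $L=P$ and $L=\{0\}$, let $I_L$ be the set of all $\alpha$ such that $\varphi^\alpha\geq0$ on $\Gamma_{\op+L}$ near $\oo$. It is an interval containing $(-\infty,-\kappa]$, and $I_P\subset I_{\{0\}}$. Put
\[
\alpha_L=\sup I_L,\qquad C_L=\bigcap_{\delta>0}\cl\{\alpha\mid(1,\alpha)\in\M(\oo,L,\delta)\}.
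\]
By Lemma \ref{llim}, the closed sets $C_P$ and $C_{\{0\}}$ are disjoint.

If $\alpha_L=\infty$, then for every $\alpha\geq\kappa$ the point $\oo$ is a local minimizer of $z+\alpha y$ on $\Gamma_{\op+L}$. Thus $[\kappa,\infty)\subset C_L$.

If $\alpha_L<\infty$, then $\alpha_L\in C_L$. To see this, let $\eps>0$ and $\alpha=\alpha_L+\eps$. Since $\alpha-2\eps\in I_L$, we have $\varphi^\alpha\geq-2\eps|y|$ on $\Gamma_{\op+L}$ near $\oo$. Since $\alpha\notin I_L$, this set contains points $\omega_0$ with $\varphi^\alpha<0$ and with $s=\|\omega_0-\oo\|>0$ arbitrarily small. On $\Gamma_{\op+L}\cap D(\omega_0,2s)$ we have $\varphi^\alpha\geq-6\eps s$. Lemma \ref{lek} and $(\ast)$ give $(1,\alpha)\in\M(\oo,L,18\eps)$, and we let $\eps\downarrow0$.

Disjointness now implies that $\alpha_P<\alpha_{\{0\}}$ and that $C_{\{0\}}$ contains a number $\beta$ with $\alpha_P<\beta\leq\alpha_{\{0\}}$. Since $\beta\notin C_P$, there is a rational $\alpha\in(\alpha_P,\beta)\setminus C_P$. For some $\delta=1/k$, relations (\ref{T}) and (\ref{pen}) hold, together with
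\begin{equation}
\alpha\notin I_P,\qquad\varphi^\alpha\geq0\text{ on }\Gamma_{\op}\cap D(\oo,\delta),\qquad(1,\alpha)\notin\M(\oo,P,\delta).\label{cls}
\end{equation}

Split the exceptional solutions into countably many classes of diameter less than $\delta/4$, on each of which $\alpha,\kappa,\ell,\delta$ are constant. By (\ref{pen}), the value $\oz$ is constant on a class, so $\varphi^\alpha$ is the same function for all its members. Let $c$ be its Lipschitz constant.

Suppose that a class has infinitely many parameters. They form a bounded set, so three of them, $p_1<\op<p_2$, can be chosen with $\tau=p_2-p_1$ as small as we wish. Let $\oo$ be a member of the class with parameter $\op$, and put $\Omega=\{\omega\in\Gamma\mid p_1\leq p\leq p_2\}$. If $\ell\tau<\delta/4$, then (\ref{T}) with $q=p_1$ and the middle condition in (\ref{cls}) for $p_1$ show that
\[
\varphi^\alpha\geq-c\ell\tau\quad\text{on }\Omega\cap D(\oo,\delta/2).
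\]
Since $\alpha\notin I_P$, there is $\omega_0\in\Omega\cap B(\oo,\delta/4)$ at which $\varphi^\alpha<0$. If also $c\ell\tau\leq\delta^2/24$, Lemma \ref{lek} applies with $\eps=\delta/3$ and $s=\delta/8$. It gives $\widehat\omega\in\Omega\cap B(\oo,\delta/2)$ at which $\varphi^\alpha<0$. By (\ref{cls}), the parameter of $\widehat\omega$ is neither $p_1$ nor $p_2$, so $\Omega$ and $\Gamma$ coincide near $\widehat\omega$. The lemma and $(\ast)$ then give $(1,\alpha)\in\M(\oo,P,\delta)$, contrary to (\ref{cls}). Hence $\mathcal E$ is at most countable.

\medskip

For the converse, the empty set is obtained with $f=0$. Let $p_1,p_2,\dots$ be a finite or infinite sequence of distinct numbers, and put
\[
f(x,p)=-\sum_j10^{-j}\min\{|x|,|p-p_j|\}.
\]
This function has no Fr\'echet subgradient at any point $(0,p)$, because $f(\tau,p+\tau)\leq-|\tau|/10$ for small $\tau$. For $x\neq0$, the basic subgradients of $-\min\{|x|,|p-p_j|\}$ have the form $(-(1-\theta)\operatorname{sgn}x,\pm\theta)$ with $\theta\in[0,1]$.

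Fix $n$ and let $\sigma=\sum_{j<n}10^{-j}$. Near $(0,p_n)$, the terms with $j<n$ add up to $-\sigma|x|$. The sum of the terms with $j>n$ is $\frac1910^{-n}$-Lipschitz. By (F3), every Fr\'echet subgradient $(\lambda,p^*)$ of $f$ near $(0,p_n)$ satisfies
\[
|\lambda|+|p^*|\geq\sigma+\tfrac7910^{-n}.
\]
So $|\lambda|\geq\sigma+\frac7910^{-n}$ on $\Lambda(0,p_n)$. On the other hand, $f(\cdot,p_n)$ is $(\sigma+\frac1910^{-n})$-Lipschitz. Hence $p_n$ is exceptional.

If $p$ is none of the $p_j$, then the Lipschitz constant of $f+|x|\sum_j10^{-j}$ on $B((0,p),\rho)$ tends to $0$ with $\rho$. Therefore $\sum_j10^{-j}$ is both a joint and a partial multiplier at $(0,p)$.
\end{pf}

Theorems \ref{por} and \ref{constr} show that the subsets of members of $\mathcal P$ are exactly the sets of parameters on which the two rules of \cite{DS} can fail to share a multiplier under our assumptions. We have not determined the corresponding class for a single real constraint when $\dim P\geq2$.

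\end{document}
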